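# STRETCHED EXPONENTIAL CONVERGENCE OF THE UNRESTARTED FLETCHER-REEVES ALGORITHM ON SOME TWO-VARIABLE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tanabe reduced linear programming to the minimization of a convex quadratic spline, and suggested the Fletcher-Reeves algorithm for finding a starting approximation. We ask whether this algorithm converges linearly on each fixed solvable problem, as steepest descent does. The answer is negative. There is an open set of problems with two variables and one equation, each with a unique nondegenerate solution, on which the algorithm with exact linear search and without restarts has error $\exp(-k^{1/3+o(1)})$ after $k$ steps, from a set of starting points of positive area. From certain other starting points the error is bounded below by a negative power of $k$. The proof follows a quantity which is conserved on each quadratic piece of the spline and diffuses to infinity as the iterates pass between the pieces.

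## 1. INTRODUCTION

Tanabe [14] solves a pair of dual linear programs by minimizing the sum $V_L$ of the squared constraint violations on the subspace $L$ where the duality gap vanishes. He sets aside relaxation methods such as Agmon's [1] because their convergence is only linear, and develops a finite Gauss-Newton method. To start it he proposes the Fletcher-Reeves (FR) method [8], applied to $V_L$ without restarts. Steepest descent converges linearly on $V_L$, and the FR method, started in the usual way, is finite on each of the quadratics from which $V_L$ is assembled. One would therefore expect it to converge at least linearly on $V_L$.

Earlier work does not decide this. Zoutendijk [15] proved global convergence with exact searches. Powell [12] observed that on a quadratic with circular contours a poor search direction stays poor, which gives a slow but still linear rate. Li [11] proved linear convergence of an analogue of the conjugate gradient method for strictly convex quadratic splines. Das Gupta, Freund, Sun and Taylor [4] obtained a nonasymptotic bound for the FR method on smooth strongly convex functions, and computed worst-case functions for a few steps. Worst-case examples of this kind, like the counterexamples of Bolte and Pauwels [2] for other methods, fit a function to a prescribed sequence of iterates. A fixed linear program leaves no such freedom.

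We show that linear convergence fails for the problem

$$\text{maximize } Mx_1-x_2\quad\text{subject to}\quad x_1=1,\ x_1\ge0,\ x_2\ge 0, \tag{1}$$

when $M$ is sufficiently large. The failure occurs on a set of starting points of positive area, it persists under perturbation of the data, and we determine its exponent.

The iterates revolve around the solution. Each revolution takes a number of steps proportional to a quantity $v$, and reduces the logarithm of the error by an amount of order $1/v$, apart from a term which telescopes. At each revolution $v$ changes by a chaotically varying amount. Heuristically, $v$ is a random walk with variance $1/12$ and drift $1/(8v)$, like the modulus of a four-dimensional Brownian motion. Then $n$ revolutions take about $n^{3/2}$ steps and gain about $n^{1/2}$ digits. We prove the estimates needed for this conclusion directly.

Similar maps occur in the Fermi-Ulam models of de Simoi and Dolgopyat [6, 7]. Those maps preserve area, and in the hyperbolic case their escaping orbits have measure zero. Ours loses area, and escape has positive probability. A related diffusion of energy was analysed by Chernov and Dolgopyat [3]. We borrow norms defined by integrals over arcs from Demers and Liverani [5], the separation of an average from a fluctuation from the projection method [16], and test functions from Lamperti [10].

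The notation is as follows.

$(d)_+,\ (d)_-$ : $\max(d,0)$ and $\min(d,0)$.

$u(\theta)$ : The vector $(\cos\theta,\sin\theta)^t$.

$C$ : An absolute constant, which may change from line to line.

$P$ : A bound of the form $C(\log M)^C$, which may also change.

$O(\cdot),\ \asymp$ : Estimates whose constants may depend on $M$.

## 2. FORMULATION OF THE PROBLEM

Consider the problem of maximizing $c^tx$ subject to $a^tx=b$, $x\ge0$, where $x\in R^2$. Its dual is to minimize $by$ subject to $ay\ge c$. With $z=(x_1,x_2,y)$, Tanabe's function $V_L$ is the restriction of

$$V(z)=(a^tx-b)^2+\sum_{j=1}^2(x_j)_-^2+\sum_{j=1}^2(a_jy-c_j)_-^2$$

to the plane $L=\{z: c^tx=by\}$. Put $f=V_L/2$, and let $g_k$ be its gradient in $L$ at $z_k$.

**FR ALGORITHM:** Given $z_0\in L$, put $p_0=-g_0$. While $g_k\neq0$, let $z_{k+1}$ minimize $f$ on the line $z_k+Rp_k$, and put

$$p_{k+1}=-g_{k+1}+(\|g_{k+1}\|^2/\|g_k\|^2)\,p_k .$$

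(The text of [14] has the old gradient in the first term. We follow [8], the method named there.) With $q_k=p_k/\|g_k\|^2$ and $q_{-1}=0$ we have

$$q_k=q_{k-1}-g_k/\|g_k\|^2,\qquad g_k^tq_{k-1}=0,\qquad g_k^tq_k=-1. \tag{2}$$

**THEOREM 2.1:** Let $M$ be sufficiently large, and let $(a,b,c)$ be sufficiently close, depending on $M$, to the data of (1). Then the primal-dual solution $\bar z$ is unique, and every neighbourhood of $\bar z$ in $L$ contains

(i) a set of starting points of positive area for which $\|z_k-\bar z\|=\exp(-k^{1/3+o(1)})$;

(ii) a starting point for which $\|z_k-\bar z\|\ge k^{-O(1)}$ for all large $k$.

Every linear search along these sequences has a unique minimizer.

The proof is completed in Section 5. Until then we work with (1).

The variables $r_0=x_1-1$, $r_1=-x_2$, $r_2=M-y$ are orthonormal coordinates centred at $\bar z=(1,0,M)$, which we take as the origin. The plane $L$ is $Mr_0+r_1+r_2=0$, and

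$$V_L=r_0^2+(r_1)_+^2+(r_2)_+^2 \tag{3}$$

wherever either side is less than 1. The algorithm decreases $V_L$, so we may use (3) on the whole plane. The iteration then commutes with positive scaling.

The curve $V_L=1$ is convex and continuously differentiable, and has four parts.

* Where $r_1,r_2\le0$, it is the segment joining $(1,-M,0)$ to $(1,0,-M)$. Its length is $\ell=\sqrt2M$.
* Where $r_1,r_2\ge0$, it is an arc of the unit circle, of angle $\arccos(1+M^2)^{-1}$.
* The other two parts are mirror images. Each lies on an ellipse with semi-axes $1$ and $(M^2+2)^{1/2}$.

Number the arcs $1,2,3$ counterclockwise from the segment, so that arc 2 is circular. Let the outward normals of arc $i$ be $u(\theta)$, $\omega_{i-1}\le\theta\le\omega_i$, where $\omega_3=\omega_0+2\pi$. Arcs 1 and 3 each turn through more than $3\pi/4$.

Let $h(\theta)$ be the support function of the curve. The point with normal $u$ is $hu+h'u'$. On each arc $h^2$ is a quadratic form in $u$. The derivative $h'$ is continuous except at $\omega_0$, where it jumps from $-\ell/2$ to $\ell/2$. Also

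$$1\le h^2\le M^2+2=2h(\omega_0)^2. \tag{4}$$

## 3. THE ALGORITHM AS A MAP OF A CYLINDER

**LEMMA 3.1:** Suppose that $z_k=t(hu+h'u')$ and $q_{k-1}=(I/t)u'$ at an angle $\theta\not\equiv\omega_0$, where $t>0$, $I\ge0$ and $I+h'>0$. Put $J=Ih$. Then $z_{k+1},q_k$ have the same form, with

$$\theta^+=\theta+\delta,\qquad \cot\delta=I/h,\quad 0<\delta\le\pi/2,\qquad J^+=J+hh'>0, \tag{5}$$

provided $\theta^+\not\equiv\omega_0$.

Proof) We have $g_k=(t/h)u$. By (2), $q_k=(Iu'-hu)/t$, which is a positive multiple of $u'(\theta^+)$. The determinant $\det(z,q_k)$ is constant on the search line and equals $J+hh'>0$ at $z_k$. Hence the minimizer has outward normal $u(\theta^+)$, and it is unique if $\theta^+\not\equiv\omega_0$. At the minimizer the determinant is $J^+$. ∎

We call

$$W=2f(z_k)\|q_{k-1}\|^2+z_k^tq_{k-1}=I(I+h')=J(J+hh')/h^2 \tag{6}$$

the *energy*. It is zero at the start. When $W>0$, the condition $I+h'>0$ holds, and $I$ is determined by $2I+h'=(4W+h'^2)^{1/2}$.

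**LEMMA 3.2:** (a) If $h$ is the support function of a single ellipse centred at the origin, then (5) preserves $W$. For fixed $W>0$, the map $\theta\mapsto\theta^+$ is increasing and preserves the measure $d\theta/(h\sqrt{4W+h'^2})$.

(b) A step which passes only $\omega_1$ lowers $W$, and a step which passes only $\omega_2$ raises it. In both cases the amount lies in $[0,(M^2+2)/4]$.

Proof) By (2) and Euler's identity $z^tg=2f$, the expression $2f(z_k)\|q\|^2+z_k^tq$ has the same value for $q=q_{k-1}$ and $q=q_k$. Along the search line, $\zeta=-\nabla f^tq_k$ falls from 1 to 0. Let $m$ be the second derivative of $f$ in the unit direction of the line. Differentiating the expression along the line gives

$$W^+-W=\int_0^1(1-2\zeta)\,d\zeta/m .$$

This is zero if $m$ is constant. If $m$ changes from $m_1$ to $m_2$ at $\zeta_0$, it equals $\zeta_0(1-\zeta_0)(1/m_2-1/m_1)$. We have $m=1$ in the sector of arc 2 and $1\le1/m\le M^2+2$ in the adjacent sectors. This proves (b) and the conservation of $W$.

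For an ellipse put $H=h^2$. Then

$$H(\theta+\delta)=H\cos^2\delta+H'\sin\delta\cos\delta+(H+H''/2)\sin^2\delta ,$$

and $\tan\delta=H/J$. It follows that

$$\frac{\partial(\theta^+,J^+)}{\partial(\theta,J)}=\frac{J^2+H'J+H^2+HH''/2}{J^2+H^2}=\frac{H(\theta^+)}{H(\theta)} .$$

Thus the form $d\theta\wedge dJ/H=d\theta\wedge dW/(h\sqrt{4W+h'^2})$ is invariant. ∎

For each of the three ellipses, normalize the measure in (a) so that every interval $[\theta,\theta^+]$ has measure 1. We call the result its *clock*. Evaluating the normalization at a point where $h'=0$ shows that the clock has density

$$\sqrt W\,h^{-1}\,(1+O(W^{-1})), \tag{7}$$

where the last factor is analytic in $\theta$ and $W^{-1/2}$.

Put $v=\sqrt W/\ell$, and let $N_i(v)$ be the clock measure of arc $i$. Then $N_i=\Lambda_iv+O(1/v)$, where $\Lambda_i=\ell\int_{\omega_{i-1}}^{\omega_i}d\theta/h$. The values of the semi-axes give

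$$\Lambda_1=\Lambda_3\le C\log M,\qquad \Lambda\equiv\Lambda_1+\Lambda_2+\Lambda_3\ge M. \tag{8}$$

Suppose a step passes $\omega_i$ and ends at $\theta^+$. Its *incoming phase* $\phi\in[0,1)$ is the measure of $[\omega_i,\theta^+]$ for the clock of the old ellipse at the old energy. Its *outgoing phase* $\tilde\phi$ is defined with the new ellipse and the new energy. Write $K_i(\phi,v)=(\tilde\phi,\tilde v)$. Passage along arc $i$ takes an outgoing phase to the next incoming phase by

$$S_i(\phi,v)=(\phi-N_i(v)\bmod1,\ v).$$

**LEMMA 3.3:** As $v\to\infty$,

$$K_0(\phi,v)=\Big(\phi+\frac{\phi(1-3\phi)}{2v},\ v+\frac12-\phi+\frac{Q_0(\phi)}v\Big)+O(v^{-2}),$$

$$K_i(\phi,v)=\Big(\phi,\ v+\frac{Q_i(\phi)}v\Big)+O(v^{-2}),\qquad i=1,2 .$$

The remainders are analytic in $(\phi,1/v)$ for $0\le\phi\le1$. The $Q_i$ are quadratic polynomials with coefficients bounded by $C$, and

$$\int_0^1(Q_0+Q_1+Q_2)\,d\phi=\frac18 . \tag{9}$$

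The maps $K_1,K_2$ fix the lines $\phi=0$ and $\phi=1$ pointwise.

Proof) At $\omega_i$, let $\alpha,\beta$ be the left and right values of $h'$. Put $D=\beta-\alpha$, let $G$ be the jump of $hh''$, and put $\varepsilon=W^{-1/2}$. Denote the support functions of the old and new ellipses by $h_-$ and $h_+$. By (7),

$$s\equiv\theta^+-\omega_i=\varepsilon h\phi\,(1+\varepsilon\alpha\phi/2)+O(\varepsilon^3).$$

The pair $(\theta^+,J^+)$ does not depend on the ellipse ahead. Hence the new value of $I$ is $\lambda I_-$, where $I_-=J^+/h_-(\theta^+)=\varepsilon^{-1}-\alpha/2+O(\varepsilon)$ and

$$\lambda=\frac{h_-(\theta^+)}{h_+(\theta^+)}=1-\varepsilon D\phi-\varepsilon^2\phi^2\Big(\frac{D\alpha+G}2-D\beta\Big)+O(\varepsilon^3).$$

Apply $\sqrt W=I+h'/2-\varepsilon h'^2/8+O(\varepsilon^2)$ to both ellipses at $\theta^+$. The increment of $\sqrt W$ is $D(\frac12-\phi)+\varepsilon\ell^2Q_i(\phi)+O(\varepsilon^2)$, with

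$$\ell^2Q_i=\tfrac12(D\alpha+G)\phi(1-\phi)+D\beta\phi^2-\tfrac18(\beta^2-\alpha^2).$$

By (7) again,

$$\tilde\phi=\tilde W^{1/2}\Big(\frac sh-\frac{\beta s^2}{2h^2}\Big)+O(\varepsilon^2)=\phi+\tfrac12\varepsilon D\phi(1-3\phi)+O(\varepsilon^2).$$

Here $D=\ell$ for $i=0$, and $D=0$ otherwise. Analyticity follows from the implicit function theorem for $s$. The coefficient bounds follow from $\alpha^2,\beta^2,|G|\le CM^2$.

Integration gives

$$\ell^2\int_0^1Q_i\,d\phi=\frac{D^2}8+\frac{G+\beta^2-\alpha^2}{12}.$$

The last numerator is the jump of $hh''+h'^2+2h^2$. This function is constant on each arc, being the trace of the quadratic form $h^2$. Its three jumps therefore sum to zero, which proves (9).

Finally, if $D=0$, a step which ends or begins exactly at $\omega_i$ is a step of a single ellipse. This gives the last assertion. ∎

We regard $\phi$ as a horizontal coordinate modulo 1, and $v$ as height. Put

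$$\hat K_1=S_1^{-1}K_1S_1,\qquad \hat K_2=S_3K_2S_3^{-1},\qquad K=\hat K_1K_0\hat K_2,\qquad S=S_3S_2S_1 .$$

Let $\xi=(\phi,v)$ be the image under $\hat K_1$ of the outgoing state at $\omega_0$. One revolution of the algorithm replaces $\xi$ by $F\xi$, where

$$F=KS .$$

The map $S$ shifts $\phi$ by $-N(v)$, with $N'=\Lambda+O(v^{-2})$ and $N''=O(v^{-3})$.

We fix $M$ large, and then a height $Y$ large in terms of $M$. By (8), each product of $P$ with a fixed negative power of $\Lambda$ may be assumed small. A *cut* is a curve on which one of the three incoming phases used in $K$ vanishes. Lemma 3.3, (8) and the chain rule give the following properties for $v\ge Y-2$.

**(K1)** The maps $\hat K_1,\hat K_2$ are homeomorphisms within $P/v$ of the identity. Off their cuts the same bound holds for two derivatives, and their Jacobians are $1+O(v^{-2})$. Off the cuts, the first and second derivatives of $K$ are within $P/v$ of those of $(\phi,v+\frac12-\phi)$.

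**(K2)** Each of the three phases has $\phi$-derivative at least $1/2$ and gradient at most $P$. Hence the cuts are graphs over the $v$-axis with Lipschitz constant at most $P$, and at most $P$ of them meet a band of height 2.

**(K3)** The map $K$ changes heights by less than 1. If $\phi$ is uniformly distributed, the law of the change is within $P/v$, in total variation, of the uniform law on $[-\frac12,\frac12]$.

**(K4)** The map $K$ is injective. Above height $Y+1$ its range omits only the image under $\hat K_1$ of a strip $\eta(v)\le\phi<1$, where $\eta=1-1/v+O(v^{-2})$ is increasing.

## 4. ESCAPE OF THE ENERGY

A *steep arc* is a graph $\phi=\sigma(v)$ in $v\ge Y-1$ with $|\sigma'|\le2$ and $|\sigma''|\le1$. A *flat arc* is a graph $v=\gamma(\phi)$ in $v\ge Y$ with $|\gamma'|,|\gamma''|\le2/\Lambda$. In both cases the base interval has length at most 1, and we denote this length by $|\sigma|$ or $|\gamma|$. Integrals over an arc are taken with respect to the base variable.

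**THEOREM 4.1:** Let $\xi_0$ be uniformly distributed on a steep arc $\sigma$ in $v\ge100Y$, with $|\sigma|\ge1/Y$. Let $v_n$ be the height of $\xi_n=F^n\xi_0$. With probability at least $1/2$, we have $v_n\ge Y$ for all $n$ and, for every $\epsilon>0$,

$$\sum_nv_n^{-2-\epsilon}<\infty,\qquad \sup_{n\ge1}\ n^{-3/2-\epsilon}\sum_{j\le n}v_j<\infty . \tag{10}$$

The difficulty is that the drift is only of order $1/v$, whereas the dependence between successive phases does not vanish as $v\to\infty$. Three lemmas will show that this dependence has a small total effect.

Fix $\nu\in[-1,0)\cup\{2\}$, and put

$$\Psi(v)=v^\nu/|\nu|,\qquad w=|\Psi'|=v^{\nu-1}.$$

All estimates will be uniform in $\nu$. Note that $vw\le2\Psi$.

For a locally bounded Borel function $\psi$, let $\|\psi\|$ be the least $A$ such that

$$\Big|\int_\sigma\psi\Big|\le Aw|\sigma|^{1/2},\qquad\Big|\int_\sigma\psi-\int_{\bar\sigma}\psi\Big|\le Aw\,d^{1/2} \tag{11}$$

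for all steep arcs $\sigma,\bar\sigma$ with a common base and $C^1$ distance $d\le1$. Here $w$ stands for its maximum on the arcs. Define $\|\psi\|_\flat$ in the same way with flat arcs. If $\psi$ depends only on $v$, then $\|\psi\|\le\sup|\psi|/w$.

The estimates (11) remain valid, with $CA$ in place of $A$, if the arcs carry densities bounded by $C$ in $C^1$. In the second estimate the two densities, and the ends of the two bases, may differ by $d$. Indeed, a common density is handled by integration by parts, and the unmatched ends by the first estimate. For the difference of the densities, divide the base into at most $2/d$ intervals of length at most $d$. Each contributes at most $CAw\,d^{3/2}$.

Let $\Pi$ denote averaging over $\phi$. An *observable* is a function which vanishes for $v<Y$. Compositions with $K$, $S$ and $F$ are taken on $v\ge Y$ and extended by zero.

**LEMMA 4.2:** We have $\|\psi\circ K\|_\flat\le P\|\psi\|$, and hence $|\Pi(\psi\circ K)|\le P\|\psi\|w$. Moreover,

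$$\psi\circ F=\Pi(\psi\circ K)+\psi^\circ,\qquad\Pi\psi^\circ=0,\qquad\|\psi^\circ\|\le P\Lambda^{-1/2}\|\psi\| . \tag{12}$$

If $\psi$ is a function of $v$ whose oscillation on unit intervals is at most $Aw$, then $\|\psi^\circ\|\le P\Lambda^{-1/2}A$.

Proof) By (K1) and (K2), a flat arc splits into at most $P$ pieces, each of which $K$ maps to a steep arc with a density bounded in $C^1$.

Take two flat arcs at distance $d$. The values of $\phi$ at which the vertical segment between them meets a cut lie in at most $P$ intervals of length at most $Pd$. These contribute at most $P\|\psi\|w\,d^{1/2}$. On each remaining interval the two images, their bases and their densities are $Cd$-close. This proves the first assertion.

Comparison of horizontal circles shows that $\Pi(\psi\circ K)$ is locally Hölder continuous with exponent $1/2$ and constant $P\|\psi\|w$. Therefore $\varphi=\psi\circ K-\Pi(\psi\circ K)$ satisfies $\|\varphi\|_\flat\le P\|\psi\|$. Also $\Pi\varphi=0$ and $\psi^\circ=\varphi\circ S$.

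The map $S$ takes a steep arc $\sigma$ to a graph over a $\phi$-interval of length at most $2\Lambda|\sigma|$, whose unit pieces are flat arcs. On this graph $|dv|=\Lambda^{-1}\rho\,|d\phi|$, with $|\rho-1|,|\rho'|\le C/\Lambda$. Each full unit piece is $C/\Lambda$-close to a horizontal circle, on which $\varphi$ has integral zero. Treating the one incomplete piece separately, we get

$$\Big|\int_\sigma\psi^\circ\Big|\le\frac{C\|\varphi\|_\flat w}{\Lambda}\Big(\Lambda|\sigma|\,\Lambda^{-1/2}+(\Lambda|\sigma|)^{1/2}\Big)\le C\Lambda^{-1/2}\|\varphi\|_\flat w|\sigma|^{1/2}.$$

For two steep arcs at distance $d$, the images and their densities $\rho$ are $Cd/\Lambda$-close over their common base. The ends of the bases differ by at most $d$. The integrals therefore differ by at most

$$C\|\varphi\|_\flat w\,\Lambda^{-1}\big(\Lambda(d/\Lambda)^{1/2}+d^{1/2}\big).$$

This proves (12). The last assertion follows because these estimates are local in $v$, and $\psi^\circ$ is unchanged when a constant is subtracted from $\psi$. ∎

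The next lemma uses the fact that $K$ nearly preserves area. Put

$$[\psi]=\sup_{Y\le s\le s'\le2s}\ \frac1{w(s)}\Big|\iint_{s<v<s'}\psi\,d\phi\,dv\Big| .$$

**LEMMA 4.3:** Every observable satisfies $[\psi\circ K]\le[\psi]+P\|\psi\|$.

Proof) Assume $\|\psi\|\le1$, and write $w=w(s)$. Let $\psi_1$ equal $\psi$ on $s+1<v<s'-1$ and vanish elsewhere. Then $\|\psi_1\|\le1$.

Replacing $\psi$ by $\psi_1$ changes the integrals of $\psi$ and of $\psi\circ K$ over $s<v<s'$ by at most $Pw$. Indeed, only two bands of height 2 are affected, and we can integrate along vertical lines in the first case and along horizontal circles in the second.

Let $\mathcal J$ be the Jacobian of $K$. By (K1) and Lemma 4.2, the integral of $(\psi_1\circ K)(1-\mathcal J)$ over a horizontal circle is at most $Pw/s$ in modulus. Its double integral is thus at most $Pw$.

By (K4), the integral of $(\psi_1\circ K)\mathcal J$ equals that of $\psi_1$, less the integral of $\psi_1$ over the omitted set. Slice the strip in (K4) vertically. The slices that matter have total width at most $2/s$. Each splits into at most $Ps$ pieces which $\hat K_1$ maps to steep arcs, with densities bounded in $C^1$. So the omitted set also contributes at most $Pw$. ∎

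Let $\tau$ be the first $n$ with $v_n<Y$. Define

$$E_n\psi=E[\psi(\xi_n);\,n<\tau],\qquad\Sigma_T\psi=\sum_{n<T}E_n\psi,$$

$$B_T=\Sigma_T(w/v)+\max_{n\le T}E\,\Psi(v_{n\wedge\tau}).$$

**LEMMA 4.4:** Every observable satisfies $|\Sigma_T\psi|\le PB_T(\|\psi\|+[\psi])$.

Proof) Let $A_n$ be the supremum of $|E_n\psi|$ over observables with $\|\psi\|\le1$. By (11) and $|\sigma|\ge1/Y$, we have $A_0\le CB_T$. Since $E_{n+1}\psi=E_n(\psi\circ F)$, (12) gives $A_{n+1}\le PE_nw+A_n/2$. Thus $A_n\le PB_T$ for $n\le T$.

It follows that the supremum $\Sigma^*$ of $|\Sigma_T\psi|$ over $\|\psi\|+[\psi]\le1$ is finite. For such a $\psi$,

$$|\Sigma_T\psi-\Sigma_T(\psi\circ F)|\le A_0+A_T\le PB_T. \tag{13}$$

Put $\mu=\Pi(\psi\circ K)$. By Lemmas 4.2 and 4.3, $|\mu|\le Pw$ and $[\mu]\le P$. Let $\bar\mu$ be the average of $\mu$ on each interval $[2^iY,2^{i+1}Y)$. Put $R(v)=\int_Y^v(\mu-\bar\mu)$ for $v\ge Y$, and $R=0$ below $Y$. Then

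$$\mu=R'+\bar\mu,\qquad|\bar\mu|\le Pw/v,\qquad|R|,|R'|\le Pw .$$

Let $U$ be convolution with the uniform law on $[-\frac12,\frac12]$. Its symbol is $j(t)=\sin(t/2)/(t/2)$. The function $t^2j^4/(1-j)$ is analytic and bounded by $C/(1+|t|^2)$ in a strip around the real axis. It is therefore the Fourier transform of a bounded, exponentially decaying function $\kappa$. Put

$$\chi=\chi_1-(1+U+U^2+U^3)R',\qquad\chi_1'=\kappa*R,$$

where $\chi_1$ vanishes at infinity if $\nu<0$, and at $Y$ if $\nu=2$. The choice of $\kappa$ gives $(U-1)\chi_1=U^4R'$. Hence $(U-1)\chi=R'$.

For $v\ge Y-1$ we have $|\kappa*R|\le Pw$. So $|\chi|\le P\Psi$, and the oscillation of $\chi$ on unit intervals is at most $Pw$. By (K3), $|\Pi(\chi\circ K)-U\chi|\le Pw/v$. Applying (12) to $\psi$ and $\chi$, we obtain on $v\ge Y$

$$\psi\circ F=(\chi\circ F-\chi)+(\psi^\circ-\chi^\circ)+e,\qquad|e|\le Pw/v .$$

Apply $\Sigma_T$. The first term telescopes to $E\chi(v_{T\wedge\tau})-E\chi(v_0)$, which is at most $PB_T$ in modulus. The same bound holds for $\Sigma_Te$. The middle term satisfies $[\psi^\circ-\chi^\circ]=0$ and $\|\psi^\circ-\chi^\circ\|\le P\Lambda^{-1/2}\le1/2$. With (13), this gives $\Sigma^*\le PB_T+\Sigma^*/2$. ∎

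Proof of Theorem 4.1) Put

$$\mathcal L\Psi=\frac{\Psi''}{24}+\frac{\Psi'}{8v}=\operatorname{sgn}(\nu)\,\frac{\nu+2}{24}\,\frac wv .$$

On $v\ge Y$ let $\psi=\Pi(\Psi\circ K)-\Psi-\mathcal L\Psi$. By (K3), $|\psi|\le Pw/v$, so $\|\psi\|\le P/Y$. We claim that $[\psi]=O(1/Y)$ as well.

Write $\Delta_0=\Psi\circ K_0-\Psi$, and $\Delta_i=\Psi\circ\hat K_i-\Psi$ for $i=1,2$. Then

$$\Psi\circ K-\Psi=\Delta_2+\Delta_0\circ\hat K_2+\Delta_1\circ K_0\hat K_2 .$$

Integrate over a band $s<v<s'\le2s$. Each of the two inner maps can be removed at a cost $O(w/s)$, for the following reasons.

* We have $\Delta_0=O(w)$. The map $\hat K_2$ has Jacobian $1+O(s^{-2})$ and changes the band by a set of area $O(1/s)$.
* We have $\Delta_1=O(w/s)$. The injective map $K_0\hat K_2$ has Jacobian $1+O(1/s)$ and changes the band by a set of area $O(1)$.

Taylor's formula and (9) give $\Pi(\Delta_0+\Delta_1+\Delta_2)=\mathcal L\Psi+O(w/v^2)$. This proves the claim.

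Now $\Psi\circ F-\Psi=\mathcal L\Psi+\psi+\Psi^\circ$. By Lemmas 4.2 and 4.4,

$$\big|E\Psi(v_{T\wedge\tau})-E\Psi(v_0)-\Sigma_T\mathcal L\Psi\big|\le\big(P\Lambda^{-1/2}+O(1/Y)\big)B_T\le B_T/100. \tag{14}$$

Let $\nu<0$, so that $\mathcal L\Psi\le-w/(24v)$. Since $B_T$ increases with $T$, (14) gives $B_T\le25\,(E\Psi(v_0)+B_T/100)$. Thus

$$B_T\le34\,E\Psi(v_0)\quad\text{for all }T.$$

For $\nu=-1$ we have $\Psi(v_\tau)>1/Y$ and $\Psi(v_0)\le1/(100Y)$. Hence $\tau<\infty$ has probability at most $0.34$. For $\nu=-\epsilon$, the same bound shows that $\sum_{n<\tau}v_n^{-2-\epsilon}$ has finite expectation.

Let $\nu=2$. Then $w/v=1$, and (14) gives $Ev_{T\wedge\tau}^2\le C(Ev_0^2+T)$. So the expectation of $T^{-3/2}\sum_{j<T\wedge\tau}v_j$ is bounded. Markov's inequality and the Borel-Cantelli lemma along $T=2^i$ give the second part of (10), almost surely on $\{\tau=\infty\}$. It suffices to use countably many $\epsilon$. ∎

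## 5. STARTING APPROXIMATIONS

The algorithm starts with $W=0$, so it remains to reach an arc to which Theorem 4.1 applies. We first raise the energy by a continuity argument. Write

$$W=\ell^2(\varrho^2-1/16),\qquad\varrho>0 .$$

**LEMMA 5.1:** For each $r=0.54+n/10$, $n=0,1,\ldots$, there are an index $k$ and a closed segment of starting points, on a line missing the origin, with the following properties. The first $k$ steps obey (5), and none of their angles is congruent to $\omega_0$. The last of these steps passes $\omega_0$ modulo $2\pi$. The values of $\varrho$ after it fill exactly the interval $[r,r+0.2]$.

Proof) We begin with three facts about a step which passes from one arc to the next.

(a) Suppose its final angle tends to $\omega_0$ from above. In the limit the old energy is $I(I-\ell/2)$, so that $I=\ell(\varrho+\frac14)$. The new energy is $I(I+\ell/2)$. Hence

$$\tilde\varrho=\varrho+\tfrac12 . \tag{15}$$

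(b) Suppose its initial angle tends to $\omega_0$ from below. In the limit it starts with $I=\ell(\varrho+\frac14)$ and has $J^+=h(I-\ell/2)$, where $h=h(\omega_0)$. The step of ellipse 1 from $(\omega_0,I)$ has the same $\theta^+$, and ends with $J_*=J^++h\ell$. That step conserves energy, so (6) gives

$$\frac{J_*+(hh')(\theta^+)}{h(\theta^+)^2}=\frac Ih .$$

Therefore $\tilde W=W-\ell(I-\ell/2)\,h^2/h(\theta^+)^2$. By (4),

$$\tilde W\le\ell^2(\varrho-\tfrac14)^2. \tag{16}$$

(c) At any $\omega_i$, if the new energy is positive, then $\tilde\phi\in[0,1]$. To see this, fix $\theta^+$ and regard

$$J^+=(h/\sin\delta)\,m,\qquad m=h\cos\delta+h'\sin\delta,\qquad\delta=\theta^+-\theta,$$

as a function of $\theta$. We have $m'=(h+h'')\sin\delta\ge0$ as a measure, and $(h/\sin\delta)'=m/\sin^2\delta$. Since $m>0$ for the actual step, $J^+$ increases as $\theta$ moves from its actual value to $\omega_i+0$. So the step of the new ellipse from $\omega_i$ to $\theta^+$ has energy at least $\tilde W$. Steps lengthen as the energy falls, which gives $\tilde\phi\le1$.

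Now let $n=0$. On ellipse 3, $(h^2)'$ is negative at $\omega_3$, and hence positive at $\omega_3-\pi/2$. Start with $I=0$, and let $\theta$ increase from $\omega_3-\pi/2$ to the next zero of $h'$. The first step turns through $\pi/2$ and passes $\omega_3$. At the first end, $\tilde\varrho\to3/4$ by (15). At the other end, $J^+\to0$ and $\tilde\varrho\to1/4$. Place the starting points on a chord. A closed subsegment then has range $[0.54,0.74]$.

Assume the assertion for $r$, and follow the next revolution. By Lemma 3.2, $\varrho^2$ falls by at most $0.126$ at $\omega_1$ and rises by at most $0.126$ at $\omega_2$. Since $r\ge0.54$,

$$r-0.14\le\varrho\le r+0.29 \tag{17}$$

until $\omega_3$ is passed. In particular $W>0.09\,\ell^2$. No arc is skipped: arcs 1 and 3 are longer than $\pi/2$, and by monotonicity a step from arc 1 ends no later than $\omega_1+\arctan W^{-1/2}$.

Compare an orbit which enters arc 1 with $\varrho=r$ and one which enters it with $\varrho=r+0.2$. Their values of $\varrho^2$ differ by $0.4r+0.04>0.252$, so the second has the larger energy on all three arcs. By (c), the number of iterates on arc $i$ is within 1 of $N_i$. The integer $\lceil N_i\rceil$ is nondecreasing in $W$, since $\theta^+$ increases with $\theta$ and decreases with $W$. On arc 2 the two values of $\sqrt W$ differ by at least

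$$\ell\,\frac{0.4r-0.086}{2(r+0.2)}\ge0.08\,\ell,$$

and $N_2=(\omega_2-\omega_1)/\arctan W^{-1/2}$. For large $M$, the second orbit therefore needs at least two more steps than the first to reach $\omega_3$.

Continue ellipse 3 beyond $\omega_3$ for the moment. All later angles then depend continuously on the starting point. There are consequently an index $j$ and an open subsegment on which $\theta_{j-1}<\omega_3<\theta_j$, with $\theta_j=\omega_3$ at one end and $\theta_{j-1}=\omega_3$ at the other.

The true new energy is continuous on this subsegment. At the first end, (15) and (17) give $\tilde\varrho\ge r+0.36$. At the other, (16) and (17) give

$$\tilde W/\ell^2\le(r+0.04)^2<(r+0.1)^2-1/16 .$$

Hence some closed subsegment has range $[r+0.1,r+0.3]$. ∎

The path obtained in this way may have many folds. The next lemma removes them.

**LEMMA 5.2:** Some segment of starting points, on a line missing the origin, is carried smoothly by finitely many steps onto a steep arc as in Theorem 4.1. There is also a starting point whose heights, from some revolution on, increase by at least $1/20$ at every revolution.

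Proof) Call a continuous path in $v\ge Y$ *tall* if its lift to the plane has horizontal extent at most 2 and vertical extent at least $\frac12\Lambda^{-1/10}$. Lemma 5.1 with $r\ge Y+2$ gives a tall path $\xi(s)$, where $s$ is an affine parameter on the segment. The iterates are continuous and piecewise rational in $s$. Thus $\xi$ is analytic on each of finitely many closed intervals covering its domain.

A *box* is a closed rectangle of width $\Lambda^{-1/10}$ and height $\Lambda^{-9/10}$ which lies in $\{0.1\le\phi\le0.4,\ v\ge Y\}$ and meets no cut. By (K2), every band of that height in $v\ge Y$ contains a box.

A tall path traverses at least $\Lambda^{7/10}$ disjoint bands of this height. In each band its image under $S$ winds at least twice around the cylinder, and so crosses a box from side to side. By (K1), the image of such a crossing under $K$ is again tall, and $K$ raises each of its points by at least $1/20$.

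Repeating this, we obtain nested families of closed parameter intervals, with at least $\Lambda^{7n/10}$ disjoint intervals in generation $n$. The intersection of a nested sequence gives the second assertion.

For large $n$, choose an interval $X$ of generation $n$ on which $\xi$ is analytic and whose length is $|X|=O(\Lambda^{-7n/10})$. Let $\zeta_1(s),\ldots,\zeta_n(s)$ be the positions in the successive boxes, so that $\zeta_{j+1}=SK\zeta_j$. Consider the cone

$$\mathcal C=\{|dv|<\Lambda^{-1/2}|d\phi|\}.$$

By (K1), the derivative of $SK$ on a box has norm at most $3\Lambda$ and preserves $\mathcal C$. If the image of a vector is outside $\mathcal C$, its length is at most $C\Lambda^{-1/2}$ times that of the vector.

Suppose $\zeta_n'(s_*)\notin\mathcal C$ for some $s_*\in X$. Then $\zeta_j'(s_*)=O(1)$ for all $j\le n$, uniformly in $n$. Put $e_j=\max_X|\zeta_j'-\zeta_j'(s_*)|$. The second derivatives of $SK$ on boxes are bounded, so

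$$e_1=O(|X|),\qquad e_{j+1}\le3\Lambda e_j+O\big((1+e_j)|X|\big).$$

Hence $\zeta_n(X)$ has diameter $O(|X|+(4\Lambda)^n|X|^2)$. This tends to zero as $n\to\infty$, whereas $\zeta_n(X)$ crosses a box.

For some large $n$, therefore, all tangents of $\zeta_n(X)$ lie in $\mathcal C$, and it is a smooth graph $v=\gamma(\phi)$. At the next generation the slope is at most $2/\Lambda$, and the second derivative is at most $C\Lambda^{-3}(1+\max|\gamma''|)$. All sufficiently late descendants of $X$ thus give flat arcs crossing boxes above height $100Y$. Their images under $K$ are steep arcs with base at least $\frac12\Lambda^{-1/10}\ge1/Y$. ∎

Proof of Theorem 2.1) Consider an orbit which, from some revolution on, stays in $v\ge Y$ and never has an angle congruent to $\omega_0$. Number the revolutions from there. Revolution $n$ takes $\asymp v_n$ steps, and $I\asymp v_n$ throughout it. Each step increases $\log\|q\|^2$ by $\log(1+h^2/I^2)\asymp v_n^{-2}$. For large $k$ in revolution $n$, it follows that

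$$k\asymp\sum_{j\le n}v_j,\qquad\log\|q_k\|\asymp\sum_{j\le n}\frac1{v_j}. \tag{18}$$

Since $\|z_k-\bar z\|\asymp I/\|q_{k-1}\|$, we also have

$$-\log\|z_k-\bar z\|=\log\|q_k\|+O(\log k). \tag{19}$$

For the single orbit in Lemma 5.2, the last sum in (18) is $O(\log k)$. This proves (ii).

By Lemma 5.2 and Theorem 4.1, (10) holds for a subset of positive length of a segment of starting points. Only countably many points of the steep arc ever meet a cut, by (K2), and we discard them. Hölder's inequality and the Cauchy-Schwarz inequality give, with all sums over $j\le n$,

$$\frac{n^2}{\sum v_j}\le\sum\frac1{v_j}\le\Big(\sum v_j^{-2-\epsilon}\Big)^{2/(3+\epsilon)}\Big(\sum v_j\Big)^{(1+\epsilon)/(3+\epsilon)} .$$

By (10) and (18), the middle term is $k^{1/3+o(1)}$. Now (19) gives the rate in (i). Scaling the starting points gives a set of positive area in every neighbourhood of $\bar z$.

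Finally, let the data be close to those of (1). Then $\bar z=(b/a_1,0,c_1/a_1)$, and the constraints $x_1\ge0$ and $a_2y\ge c_2$ are strictly satisfied there. Formula (3) holds on a small sublevel set, with $r_0=a^tx-b$, $r_1=-x_2$ and $r_2=c_1-a_1y$. Its right side vanishes on $L$ only at $\bar z$, and its level curve again consists of one segment and three elliptic arcs.

Lemmas 3.1, 3.2(a) and 3.3 did not use the symmetry of (1), and their expansions depend analytically on the data. So Section 4 applies, with uniform constants, to all sufficiently close data. The tall path which starts the proof of Lemma 5.2 involves finitely many steps on a compact segment, with no angle congruent to $\omega_0$. It satisfies the required inequalities strictly, and hence persists by continuity. The rest of the proof is unchanged. ∎

## 6. CONSIDERATIONS FOR IMPLEMENTATION

### A. GENERAL SYSTEMS

The following bounds show that a power of $k$ is the slowest possible behaviour, and give a class of systems on which the slowdown cannot occur. Part (a) is a quantitative form of Zoutendijk's argument [15].

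**THEOREM 6.1:** Let $f=\frac12\sum_i(\psi_i)_-^2$, where $\psi_i(z)\ge0$ is a consistent finite system of linear inequalities in any dimension. Suppose the FR Algorithm does not terminate.

(a) There is a $\lambda>0$ for which $k^\lambda f(z_k)$ is bounded.

(b) If some direction strictly increases every $\psi_i$, then $f(z_k)$ tends to zero linearly.

Proof) Hoffman's error bound [9] states that the distance to the solution set is at most a constant times $\sqrt f$. With convexity, it gives $\|\nabla f\|^2\ge\mu f$ for some $\mu>0$. Let $\Gamma$ be a Lipschitz constant of $\nabla f$. By (2),

$$\|q_k\|^2=\sum_{j\le k}\|g_j\|^{-2},\qquad f(z_k)-f(z_{k+1})\ge\frac1{2\Gamma\|q_k\|^2}. \tag{20}$$

Since $\|q_k\|^2\le(k+1)/(\mu f(z_k))$, (a) follows.

In case (b) there are a unit vector $d$ and a $\gamma>0$ with $-d^tg_j\ge\gamma\|g_j\|$ for all $j$. Then

$$\|q_k\|\ge d^tq_k\ge\gamma\sum_{j\le k}\|g_j\|^{-1}\ge\gamma\sqrt{\mu f(z_k)}\,\|q_k\|^2 .$$

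By (20), $f(z_{k+1})\le(1-\gamma^2\mu/2\Gamma)f(z_k)$. ∎

A primal-dual system on $L$ never satisfies the hypothesis of (b). Such a direction would lead to a point of $L$ at which all the inequalities are strict, and there the duality gap would be positive.

### B. RESTARTS

By (20) with $k=0$, a steepest descent step reduces $f$ by a fixed fraction. Restarting at bounded intervals therefore restores linear convergence on every solvable linear program. Practical restart rules are discussed in [12, 13].

### C. SCOPE OF THE RESULT

Theorem 2.1 concerns exact arithmetic. We have not estimated the least admissible $M$, or the area of the set of slow starting points. That set cannot have full measure for (1): if $z_0$ lies in the sector $r_1,r_2>0$ near $\bar z$, the first search direction points at $\bar z$, and the algorithm stops after one step.
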